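\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EOT}{\mathrm{EOT}}
\newcommand{\law}{\mathcal{L}}

\title{Can a soft matching be counterfactual?\\ The causal content of entropic transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic optimal transport is the usual computational substitute for Brenier and Knothe--Rosenblatt maps. De Lara and Ganassali asked whether the random couplings it produces can be read causally. Such a reading requires, at the very least, one joint law of potential outcomes having these couplings as its two-world marginals. We determine when this law exists.

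For a quadratic cost, a continuous treatment and outcomes with densities, it exists if and only if the treatment merely translates the distribution of the outcome. This holds in every dimension and at every regularization level $\eps$. For finitely many treatments, we build the joint law as the equilibrium of a collision process. We deduce that, for any bounded cost, the number of treatments that can always be accommodated grows like $\eps$, grows like $\eps^3$, or is infinite. The quadratic cost follows the cubic law, uniformly in the dimension.

Finally, we classify all rules for coupling finitely supported laws that are stable under selection on the outcomes and always admit a causal reading. They are the monotone rearrangements along a total preorder, together with one exceptional family: a constant odds ratio on a binary feature.
\end{abstract}

\section{Introduction}

\paragraph{Soft matchings of probability measures}
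Analysts who pair two distributions often do not compute an exact transport map. Following \citet{cuturi}, they add an entropic penalty to the transport cost and run Sinkhorn's algorithm, which returns a random coupling. For the squared Euclidean cost, this coupling approximates the cyclically monotone (CM) map. When the coordinates receive rapidly decreasing weights, it approximates the Knothe--Rosenblatt (KR) map \citep{carlier}. Entropic couplings now serve to pair treated and untreated units in counterfactual analyses \citep{dong,guan}.

\paragraph{The causal question}
\citet{dlg} examined which transport maps are the counterfactual maps of a structural causal model (SCM). KR maps pass this test. CM maps often fail it, because they are not path independent \citep[see also][]{dance}. Their article closes by asking whether entropic couplings have a causal interpretation, and what becomes of the theory when couplings are random.

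Path independence cannot settle this, since random counterfactual couplings need not compose. What remains is a marginal problem: the couplings chosen for all pairs of worlds must describe one population. One might expect noise to help, as it blurs inconsistencies and leads in the limit to the independent coupling, which is always consistent. We show that noise does help for a limited number of worlds, whose order we compute. For a continuous treatment, however, any amount of entropy rules out a causal reading unless the effect is a pure shift, even on the real line where exact optimal transport always has one.

\paragraph{Paper outline}
Section~\ref{sec:setup} formalizes the question and treats two and three worlds. Section~\ref{sec:rigid} states the rigidity theorem for continuous treatments. Section~\ref{sec:finite} constructs causal models for finitely many treatments and gives the growth law for every bounded cost. Section~\ref{sec:rules} drops costs altogether and classifies the matching rules that always have a causal reading. Section~\ref{sec:further} discusses scope, earlier work and open questions. Proofs are in the appendices.

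\subsection*{Basic notation}
We write $\mathcal P(\R^d)$ for the Borel probability measures on $\R^d$, equipped with weak convergence and the Prokhorov distance, and $\law(X)$ for the law of $X$. Densities refer to the Lebesgue measure. A \emph{sign} is a random variable with values in $\{-1,1\}$. A \emph{cost} on a set $E$ is a symmetric function $c:E\times E\to\R$. A \emph{quadratic cost} is $c(x,y)=\frac12\langle x-y,M(x-y)\rangle$ with $M$ symmetric positive definite. The choice $M=\mathrm{diag}(\tau,\dots,\tau^d)$ with small $\tau$ is the one that approximates KR maps. Finally, $u\asymp v$ means that $u/v$ stays between two positive constants.

\section{Entropic couplings as counterfactual couplings}\label{sec:setup}

\subsection{Generalities}

We rely on the following result, which needs no moment assumption.

\begin{theorem}[\citealp{gnb}; see also \citealp{nutz}]\label{thm:gnb}
Let $c\geq0$ be a continuous cost on $\R^d$ and $\eps>0$. Any $\mu,\nu\in\mathcal P(\R^d)$ have exactly one coupling of the form
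\begin{equation}\label{eq:gibbs}
\EOT(\mu,\nu)=f(x)\,g(y)\,e^{-c(x,y)/\eps}\,\mu(dx)\,\nu(dy),
\end{equation}
with $f,g$ Borel, positive and finite. It depends continuously on $(\mu,\nu)$. It minimizes $\int c\,d\pi+\eps\,\mathrm{KL}(\pi\,|\,\mu\otimes\nu)$ among couplings whenever this problem has a finite value.
\end{theorem}

For finitely supported laws on an arbitrary set, existence and uniqueness in \eqref{eq:gibbs} hold for every cost \citep{sinkhorn}. More generally, we call \emph{matching rule} any map $\Gamma$ that assigns a coupling $\Gamma(\mu,\nu)$ to each pair of laws in a given class.

\begin{definition}[Realizable family]\label{def:real}
A finite family of laws $(P_a)_{a\in\mathcal A}$ is \emph{realizable} for $\Gamma$ if there are random variables $(X_a)_{a\in\mathcal A}$ on one probability space such that
\[
\law(X_a,X_{a'})=\Gamma(P_a,P_{a'})\qquad\text{for all }a\neq a'.
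\]
An infinite family is realizable if all its finite subfamilies are. Unless stated otherwise, $\Gamma=\EOT$.
\end{definition}

Here $P_a$ is the law of the outcome under treatment $a$. Distinct treatments may share the same law. Any SCM that defines potential outcomes $X_a$ defines them jointly, whether or not it has cycles or hidden confounders. A family that is not realizable therefore has no causal model at all. Conversely, a finite realizable family can be written $X_a=g(a,U)$ with $U$ uniform on $[0,1]$, which is an SCM having the outcome vector as a single node.

\begin{lemma}[Closedness]\label{lem:closed}
In the setting of Theorem~\ref{thm:gnb}, the realizable families of size $n$ form a closed subset of $\mathcal P(\R^d)^n$.
\end{lemma}

In particular, any counterexample that uses atoms or repeated laws can be perturbed into one made of distinct smooth densities.

\subsection{Two and three worlds}

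Two worlds are always realizable. However, one may want the model to be \emph{acyclic with independent noises}, that is, $X_{a,i}=f_i(a,X_{a,\mathrm{pa}(i)},U_i)$ along a directed acyclic graph with $U_1,\dots,U_d$ independent. KR maps always have such a model. Their entropic approximations have one only in a trivial case.

\begin{proposition}[Acyclic models]\label{prop:acyclic}
Let $c$ be a quadratic cost with $M$ diagonal, and let $P_0,P_1$ have densities. Then $\EOT(P_0,P_1)=\law(X_0,X_1)$ for some acyclic SCM with independent noises if and only if $P_0$ and $P_1$ are both products of their one-dimensional marginals.
\end{proposition}

From now on we place no restriction on the model. Three worlds can already be too many.

\begin{example}[Three Gaussians on the line]
Take $c(x,y)=\frac12(x-y)^2$, $\eps=1$ and $P_i=\mathcal N(0,\sigma_i^2)$ with $\sigma=(0.2,\,0.5,\,20)$. By \eqref{eq:gibbs}, $\EOT(P_i,P_j)$ is Gaussian, with a correlation satisfying $\rho_{ij}/(1-\rho_{ij}^2)=\sigma_i\sigma_j$. Hence $\rho_{12}<0.1$ and $\rho_{13},\rho_{23}>0.85$. Under a joint law, the variance of $X_1/\sigma_1+X_2/\sigma_2-2X_3/\sigma_3$ would be $6+2\rho_{12}-4\rho_{13}-4\rho_{23}<0$.
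\end{example}

\section{Continuous treatments: a rigidity theorem}\label{sec:rigid}

The example uses very different scales. Our first main result shows that, with enough worlds, any change of shape is an obstruction.

\begin{theorem}[Rigidity of entropic counterfactuals]\label{thm:rigid}
Let $d\geq1$, let $c$ be a quadratic cost on $\R^d$, and let $\eps>0$.
\begin{itemize}
\item[$(i)$] Let $\mathcal A$ be a metric space without isolated points, and let $a\mapsto P_a$ be a continuous family of laws with densities. This family is realizable if and only if all the $P_a$ are translates of one law.
\item[$(ii)$] Let $\mathcal K\subset\mathcal P(\R^d)$ be a nonempty compact set of laws with densities, and let $\delta>0$. There is an integer $n_0$ with the following property. For every finite realizable family in $\mathcal K$, there is $P\in\mathcal K$ such that all members, except at most $n_0$, lie within distance $\delta$ of a translate of $P$.
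\end{itemize}
\end{theorem}

In $(ii)$, one can take for $\mathcal K$ all densities supported in a given ball and bounded by a given constant. The number of exceptional worlds does not depend on the size of the family.

When the marginals are translates, the model is explicit: $X_a=m_a+Z_a$, where the $Z_a$ are independent and identically distributed given a latent vector $U\in\R^d$. Thus, using Sinkhorn couplings as counterfactuals along a dose--response curve commits the analyst to an additive effect of the dose. Unlike most counterfactual assumptions, this one can be refuted from interventional data.

The proof has two steps. Averaging over many nearby worlds turns realizability into a Cauchy--Schwarz inequality between $\EOT(P,Q)$, $\EOT(P,P)$ and $\EOT(Q,Q)$. This inequality then forces ratios of Sinkhorn scalings to extend to entire functions on $\C^d$, which Liouville's theorem identifies.

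\begin{remark}[The obstruction is due to entropy]
One might blame the fact that $\EOT(P,P)$ is not the identity coupling. But Definition~\ref{def:real} allows fresh noise in each world, and other soft matchings do pass the test. Consider laws $P_a$ with means $m_a$ on a ball of diameter one, take $M=\mathrm{Id}$, and replace $\mathrm{KL}$ by half the $\chi^2$-divergence. For $\eps\geq d$, the optimal coupling has density $1+\langle x-m_a,y-m_{a'}\rangle/\eps$ with respect to $P_a\otimes P_{a'}$. Every family is then realizable. Indeed, draw $U$ uniformly among the $2d$ signed basis vectors, and then draw the $X_a$ independently from $(1+\sqrt{d/\eps}\,\langle U,x-m_a\rangle)P_a(dx)$.
\end{remark}

\section{How many worlds can entropic transport hold together?}\label{sec:finite}

We turn to finitely many treatments and to an arbitrary cost $c$ on a set $E$. Let $N(\eps)$ be the supremum of the integers $n$ such that every family of $n$ finitely supported laws on $E$ is realizable. The couplings depend on $c$ only through its \emph{cross-difference}, defined for pairs $\xi=(x,x')$ and $\eta=(y,y')$ by
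\[
D(\xi,\eta):=c(x,y')+c(x',y)-c(x,y)-c(x',y').
\]
For $c(x,y)=\frac12\|x-y\|^2$, it equals $\langle x-x',y-y'\rangle$.

\subsection{A causal model from collisions}

For $s>0$, let $N_\pm(s)$ be the supremum of the integers $n$ such that, for all $\xi_1,\dots,\xi_n\in E^2$, there are signs $S_1,\dots,S_n$ with
\[
\E[S_iS_j]=\tanh\big(D(\xi_i,\xi_j)/s\big)\qquad\text{for all }i\neq j.
\]
No marginal appears in this definition. It nevertheless governs the whole problem, up to a factor two in the regularization.

\begin{theorem}[Reduction to signs]\label{thm:signs}
For every cost and every $\eps>0$, we have $N_\pm(2\eps)\leq N(\eps)\leq N_\pm(4\eps)$.
\end{theorem}

The lower bound comes from the following construction. Each individual in a population carries one outcome per world. When two individuals meet, their outcomes in world $i$ form a pair $\xi_i$, and the sign $S_i$ decides who leaves with which outcome. Such collisions preserve the interventional marginals. Seen from any two worlds, they follow an autonomous dynamics whose only equilibrium is the entropic coupling. A population at equilibrium is therefore the desired causal model.

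\subsection{Three growth regimes}

\begin{definition}[Types of costs]
A cost is of \emph{negative type} if $D$ is a positive semi-definite kernel on $E^2$. It is \emph{one-bit} if $c(x,y)=h(x)+h(y)-\kappa\,b(x)b(y)$ for some $h:E\to\R$, $b:E\to\{0,1\}$ and $\kappa\geq0$.
\end{definition}

One-bit costs are of negative type. On a Euclidean ball, $\|x-y\|^p$ is of negative type exactly when $0<p\leq2$ \citep{schoenberg}.

\begin{theorem}[Trichotomy]\label{thm:tri}
Let $c$ be a bounded cost on a set $E$.
\begin{itemize}
\item[$(i)$] If $c$ is not of negative type, then $N(\eps)\asymp\eps$ as $\eps\to\infty$.
\item[$(ii)$] If $c$ is of negative type but not one-bit, then $N(\eps)\asymp\eps^3$ as $\eps\to\infty$.
\item[$(iii)$] If $c$ is one-bit, then $N(\eps)=\infty$ for every $\eps>0$.
\end{itemize}
\end{theorem}

\begin{corollary}[The cubic law]\label{cor:cubic}
Let $c(x,y)=\frac12\|x-y\|^2$ on a closed ball of diameter one in $\R^d$. Then $N(\eps)=2$ for $\eps\leq1/8$. Moreover, there is a constant $C$ independent of $d$ such that
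\[
\big\lfloor\tfrac23\,\eps^3\big\rfloor\leq N(\eps)\leq C\eps^3\qquad\text{for all }\eps\geq1.
\]
\end{corollary}

By Lemma~\ref{lem:closed}, this number is unchanged if we consider all laws on the ball, or only distinct smooth densities. For outcomes in a ball of diameter $L$, guaranteeing consistency across $n\geq3$ treatments thus takes a regularization of order $L^2n^{1/3}$. This is far above the values at which entropic couplings approximate transport maps.

Case $(iii)$ gives a positive answer for binary outcomes.

\begin{corollary}[Constant odds ratios]\label{cor:odds}
For every $\theta\geq1$ and all $p_1,\dots,p_n\in(0,1)$, there are Bernoulli variables with means $p_1,\dots,p_n$ whose pairwise odds ratios all equal $\theta$.
\end{corollary}

\section{When matching rules are always counterfactual}\label{sec:rules}

Could another way of softening transport do better while keeping the features of Sinkhorn couplings? We isolate one such feature, which makes no reference to a cost. In this section, rules act on the finitely supported laws on an arbitrary set $E$, as they do when applied to data.

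\subsection{Classification}

\begin{definition}[Stability under selection]
A rule $\Gamma$ is \emph{stable under selection} if the following holds for all $\mu,\nu$ and all $f,g:E\to[0,\infty)$. Whenever $f(x)g(y)\,\Gamma(\mu,\nu)(dx,dy)$ is a probability measure, it is the coupling that $\Gamma$ assigns to its two marginals.
\end{definition}

Suppose that matched pairs pass through two independent filters, one looking at each outcome. Stability means that matching the surviving samples anew gives back the surviving coupling. Entropic transport has this property for every cost, by \eqref{eq:gibbs}. So do the following rules.

\begin{definition}[Monotone rule]
Let $\preceq$ be a total preorder on $E$. The associated \emph{monotone rule} matches the equivalence classes of $\preceq$ by the quantile coupling. Given the two classes, it draws the two points independently from the corresponding conditional laws.
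\end{definition}

The trivial preorder gives the independent coupling. The lexicographic order on $\R^d$, which strictly increasing triangular maps preserve, gives a discrete counterpart of KR transport.

\begin{theorem}[Classification of counterfactual rules]\label{thm:class}
For a matching rule $\Gamma$, the following are equivalent:
\begin{itemize}
\item[$(i)$] $\Gamma$ is stable under selection, and every finite family is realizable for $\Gamma$;
\item[$(ii)$] $\Gamma$ is a monotone rule, or the entropic rule of a one-bit cost.
\end{itemize}
\end{theorem}

Condition $(i)$ assumes no order, topology, symmetry or determinism. As soon as the rule tells three outcomes apart, causal consistency produces an order on outcomes and forces the rule to respect it exactly.

\begin{corollary}[No cost escapes]\label{cor:nocost}
Let $c\geq0$ be a continuous cost on $\R^d$ that is not of the form $h(x)+h(y)$. For every $\eps>0$, some finite family of distinct smooth densities is not realizable.
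\end{corollary}

\subsection{Take home message: on using Sinkhorn couplings as counterfactuals}

Table~\ref{tab} collects the answers. Entropic couplings remain useful approximations of transport maps, but their randomness should not be reported as the uncertainty of a causal model without checking that such a model exists. An analyst who wants random counterfactuals across many treatments can couple each world to a common latent variable, which is consistent by construction. Theorem~\ref{thm:class} gives the price: outside the cases it lists, the resulting rule is not stable under selection.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
Setting & A causal model exists \\ \hline
Two densities, diagonal quadratic cost, acyclic SCM & exactly for product measures\\
$n$ worlds, quadratic cost, unit diameter & for all marginals up to $n\asymp\eps^3$\\
Continuous treatment, densities, quadratic cost & exactly for translation families\\
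All finite families, any rule stable under selection & exactly for monotone and one-bit rules\\ \hline
\end{tabular}
\caption{The causal content of soft matchings.}\label{tab}
\end{table}

\section{Further discussions}\label{sec:further}

\subsection{On the scope of the results}

We require consistency over all pairs of worlds. Couplings prescribed only along a tree, for instance between a control and each treatment, can always be glued together, although the induced couplings between treatments need not be entropic. We also use the same cost and the same $\eps$ for all pairs. Finally, the positive results of Sections~\ref{sec:rigid} to~\ref{sec:rules} allow a latent cause shared by all coordinates. Proposition~\ref{prop:acyclic} shows that acyclic models with independent noises would not suffice.

\subsection{Related works}

The question comes from \citet{dlg}, and random counterfactual couplings appear in the framework of \citet{dl24}. The earlier obstructions known to us concern unregularized transport. \citet{dance} and \citet{dlg} show that CM maps violate path independence, and \citet{ag} study the resulting holonomy. \citet{lorberbom} show that no causal mechanism yields maximal couplings for all pairs of categorical laws, and \citet{li} quantify the cost of coupling many laws at once. The failure of path independence disappears on the line. By Lemma~\ref{lem:closed} and its analogue as $\eps\to0$, such obstructions only speak to small regularization, whereas Theorem~\ref{thm:rigid} covers every dimension and every $\eps$. On the axiomatic side, \citet{bloch} characterize the independent coupling through naturality, a different requirement from ours.

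Several tools are borrowed. The compatibility of pairwise laws is a classical problem \citep{vorobev}, and the three-sign inequality in Corollary~\ref{cor:cubic} is that of \citet{bell}. The Hilbert space embedding of the self-coupling's scaling appears in \citet{feydy}. The Liouville step in Theorem~\ref{thm:rigid} follows the solution by \citet{cpz} of Sarason's problem on products of Toeplitz operators in the Fock space. Collision dynamics and their entropy argument go back to Boltzmann; see \citet{rsw} and \citet{caputo} for discrete versions. Our use of them rests on a single dynamics that has the right equilibrium for all pairs of worlds simultaneously. Gaussian sign rounding is used as in \citet{gw}. Constant odds ratios define the distributions of \citet{plackett} and are a standard model for clustered binary data \citep{carey}.

\subsection{Open questions}

The integer $n_0$ in Theorem~\ref{thm:rigid} comes from compactness, and an explicit bound would give a finite-sample specification test. We do not know whether $N(\eps)/\eps^3$ converges in Corollary~\ref{cor:cubic}. It also remains to understand regularizations that vary with the pair of worlds, such as the scaling $\eps\,|a-a'|$ of Schr\"odinger bridges.

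\section{Conclusion}

Entropic regularization changes the causal status of a matching. With a quadratic cost, it is guaranteed to be consistent for about $\eps^3$ worlds, and it is consistent along a continuous treatment only when the effect is a shift. Among all rules that are stable under selection, only monotone rearrangements and the binary odds-ratio model always have a causal reading. This extends to random couplings the case that De Lara and Ganassali made for order-based transports.

\appendix

\section{Proofs of Section 2}

We use the following standard fact twice.

\begin{lemma}[Laplace transforms]\label{lem:laplace}
Two positive measures on $\R^k$ whose Laplace transforms are finite and equal on a set of positive Lebesgue measure are equal.
\end{lemma}

\begin{proof}
Both transforms are finite on the convex hull of that set, and real-analytic on its interior. The boundary of a convex set is negligible, so they agree on a subset of the interior of positive measure, hence on the whole interior. A Laplace transform on an open set determines the measure.
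\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closed}]
Along a convergent sequence of realizable families, the joint laws are tight because their marginals converge. By Theorem~\ref{thm:gnb}, any limit point realizes the limiting family.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:acyclic}]
Suppose that $P_0$ and $P_1$ are products. The product of the one-dimensional entropic couplings has the form \eqref{eq:gibbs}. It is generated by equations $X_{a,i}=f_i(a,U_i)$ with independent uniform noises.

Conversely, sort the coordinates in a topological order and rescale them, so that $(X,Y):=(X_0,X_1)$ has density $\alpha(x)\beta(y)e^{\langle x,y\rangle}$ with $\alpha,\beta\geq0$. Fix $k<d$ and split vectors as $x=(x',x'')\in\R^k\times\R^{d-k}$. The pair $(X',Y')$ is a function of $U_1,\dots,U_k$, while $X''$ is a function of $X'$ and $U_{k+1},\dots,U_d$. Hence $X''$ and $Y'$ are independent given $X'$. The density of $(X',X'',Y')$ is
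\[
\alpha(x',x'')\,e^{\langle x',y'\rangle}L(y',x''),\qquad L(y',x''):=\int\beta(y',y'')\,e^{\langle x'',y''\rangle}dy''.
\]
Fix one value of $x'$ at which the conditional density is defined and factorizes. Then $L(y',x'')=F(y')G(x'')$, with $F,G$ finite, for almost every $y'$ and almost every $x''$ in the set $\{\alpha(x',\cdot)>0\}$, which has positive measure. By Lemma~\ref{lem:laplace}, almost all the functions $\beta(y',\cdot)$ are multiples of a single function. So $\beta$ factorizes across the two blocks, and by symmetry so does $\alpha$. Thus $(X',Y')$ is independent of $(X'',Y'')$. Since $k$ is arbitrary, both marginals are products.
\end{proof}

\section{Proofs of Section 3}

The linear change of variables $x\mapsto(M/\eps)^{1/2}x$ reduces the kernel $e^{-c/\eps}$ to $k(x,y):=e^{-\|x-y\|^2/2}$. It preserves translates, so we use this kernel in Lemma~\ref{lem:two} and in item $(i)$. For $z,w\in\C^d$, write $z\cdot w=\sum_jz_jw_j$ and
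\[
\Phi_z(u):=(2/\pi)^{d/4}e^{-(z-u)\cdot(z-u)},\qquad u\in\R^d.
\]
The map $z\mapsto\Phi_z$ is entire with values in $L^2(\R^d;\C)$. Gaussian integration gives
\begin{equation}\label{eq:feature}
\|\Phi_z\|_{L^2}=e^{\|\operatorname{Im}z\|^2},\qquad\int\Phi_x(u)\Phi_y(u)\,du=k(x,y)\quad\text{for }x,y\in\R^d.
\end{equation}
By uniqueness, $\EOT(P,P)$ is symmetric, so its two scalings are proportional. It can therefore be written $k(x,y)\rho(dx)\rho(dy)$, with $\rho$ a $\sigma$-finite measure equivalent to $P$.

\begin{lemma}[Two replicated laws]\label{lem:two}
Let $P,Q$ have densities. Suppose that, for every $n$, the family made of $n$ copies of $P$ and $n$ copies of $Q$ is realizable. Then $Q$ is a translate of $P$.
\end{lemma}

\begin{proof}
For suitable positive finite functions $f,g$, we can write
\[
\EOT(P,P)=k\,\rho\otimes\rho,\qquad\EOT(Q,Q)=k\,\sigma\otimes\sigma,\qquad\EOT(P,Q)=f(x)g(y)\,k\,\rho\otimes\sigma.
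\]

\emph{Step 1: a contraction.} Let $\phi,\psi$ be bounded real Borel functions that vanish outside sets of finite measure for $\rho$ and $\sigma$, respectively. Set $\hat\phi:=\int\phi(x)\Phi_x\,\rho(dx)$ and $\hat\psi:=\int\psi(y)\Phi_y\,\sigma(dy)$, as elements of $L^2(\R^d)$. Let $X_1,\dots,X_n,Y_1,\dots,Y_n$ realize the family, and put $A_n=\frac1n\sum_i\phi(X_i)$ and $B_n=\frac1n\sum_i\psi(Y_i)$. Then $\E[A_nB_n]=\int\phi\otimes\psi\,d\EOT(P,Q)$. Moreover, by \eqref{eq:feature},
\[
\E[A_n^2]\longrightarrow\int\phi\otimes\phi\;d\EOT(P,P)=\|\hat\phi\|^2,
\]
and likewise $\E[B_n^2]\to\|\hat\psi\|^2$. The Cauchy--Schwarz inequality yields
\[
\Big|\int\phi\otimes\psi\;d\EOT(P,Q)\Big|\leq\|\hat\phi\|\,\|\hat\psi\|.
\]
The integral therefore defines a bilinear form $B(\hat\phi,\hat\psi)$ of norm at most one. Extend it to real $L^2$ by continuity and orthogonal projection, and then complex-bilinearly to $L^2(\R^d;\C)$. Its norm remains at most one. As $\phi,\psi$ are arbitrary,
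\begin{equation}\label{eq:B}
B(\Phi_x,\Phi_y)=f(x)g(y)k(x,y)\qquad P\otimes Q\text{-a.e.}
\end{equation}

\emph{Step 2: analytic continuation.} The function
\[
G(z,w):=B(\Phi_z,\Phi_w)\,e^{(z-w)\cdot(z-w)/2}
\]
is entire on $\C^{2d}$ and real on $\R^{2d}$. By \eqref{eq:feature} and the parallelogram law,
\begin{equation}\label{eq:growth}
\log|G(z,w)|\leq\|\operatorname{Im}z\|^2+\|\operatorname{Im}w\|^2+\tfrac12\|\operatorname{Re}(z-w)\|^2-\tfrac12\|\operatorname{Im}(z-w)\|^2=\tfrac12\|z-\bar w\|^2.
\end{equation}
Since $P,Q$ have densities, \eqref{eq:B} shows that $G(z,w)G(z',w')=G(z,w')G(z',w)$ on a subset of $\R^{4d}$ of positive measure, hence on all of $\C^{4d}$. Fixing a real point $(z',w')$ where $G>0$, we obtain $G(z,w)=F(z)H(w)$. Here $F,H$ are entire, real on $\R^d$, and not identically zero.

\emph{Step 3: Liouville's theorem.} We have $|H(\bar w)|=|H(w)|$. For $h\in\R^d$, taking $w=\overline{z+h}$ in \eqref{eq:growth} gives
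\[
|F(z)H(z+h)|\leq e^{\|h\|^2/2}\qquad\text{for all }z\in\C^d.
\]
So $F(z)H(z+h)$ does not depend on $z$. For $h=0$, this says that $FH$ is a constant, which is nonzero because neither factor vanishes identically. Dividing by it gives $H(z+h)/H(z)=H(h)/H(0)$. By continuity, $H(h)=H(0)e^{\langle m,h\rangle}$ for some $m\in\R^d$. Hence $G(x,y)$ is a multiple of $e^{\langle m,y-x\rangle}$ on $\R^{2d}$. By \eqref{eq:B}, for some $C>0$,
\[
\EOT(P,Q)=C\,k(x,y-m)\,\rho(dx)\,\sigma(dy).
\]

\emph{Step 4: the marginals.} The couplings $\EOT(P,Q)$ and $\EOT(P,P)$ have the same first marginal. Thus, for $P$-almost every $x$,
\[
C\int k(x,y-m)\,\sigma(dy)=\int k(x,y)\,\rho(dy)<\infty.
\]
Since $k(x,y)=e^{-\|x\|^2/2}e^{\langle x,y\rangle}e^{-\|y\|^2/2}$, Lemma~\ref{lem:laplace} shows that $C\sigma$ is the translate of $\rho$ by $m$. So $\EOT(Q,Q)$ is proportional, hence equal, to the translate of $\EOT(P,P)$ by $(m,m)$. Taking marginals concludes.
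\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
\emph{Item $(i)$.} Suppose that the family is realizable, and fix $a\neq a'$ and $n$. Choose $2n$ distinct treatments, $n$ of them arbitrarily close to $a$ and $n$ arbitrarily close to $a'$. By continuity and Lemma~\ref{lem:closed}, $n$ copies of $P_a$ and $n$ copies of $P_{a'}$ form a realizable family. Lemma~\ref{lem:two} applies.

Conversely, let $P_a$ be the translate of $P$ by $m_a$, and write $\EOT(P,P)=k\,\rho\otimes\rho$. Put $q(u):=\int\Phi_x(u)\rho(dx)>0$, so that $\int q^2=1$ by \eqref{eq:feature}. Draw $U$ with density $q^2$. Given $U=u$, draw the $Z_a$ independently from $\Phi_x(u)\rho(dx)/q(u)$. By \eqref{eq:feature}, $\law(Z_a,Z_{a'})=\EOT(P,P)$ for $a\neq a'$. Translating the two arguments of $k$ multiplies it by a function of $x$ times a function of $y$. So $\law(m_a+Z_a,m_{a'}+Z_{a'})$ has the form \eqref{eq:gibbs} and equals $\EOT(P_a,P_{a'})$.

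\emph{Item $(ii)$.} We start with an observation. Given finite families in $\mathcal K$ whose sizes tend to infinity, there are $P\in\mathcal K$ and a subsequence along which the number of members in each neighborhood of $P$ tends to infinity. Indeed, cover $\mathcal K$ by finitely many balls of radius $1/l$. A large enough family has $l$ members in one of them, and the centers of these balls converge along a subsequence.

If $(ii)$ fails, there are finite realizable families $\mathcal F_j$ in $\mathcal K$ such that, for every $P\in\mathcal K$, more than $j$ members of $\mathcal F_j$ are at distance greater than $\delta$ from all translates of $P$. Apply the observation to $(\mathcal F_j)$ to obtain $P$. Apply it again, along the subsequence, to the members that are far from the translates of $P$. This gives $Q\in\mathcal K$ at distance at least $\delta$ from all these translates. By Lemma~\ref{lem:closed}, $P$ and $Q$ satisfy the hypothesis of Lemma~\ref{lem:two}, a contradiction.
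\end{proof}

\section{Proofs of Section 4}

For a pair $\xi=(x,x')$ of distinct points, let $P_\xi:=\frac12(\delta_x+\delta_{x'})$, and code $x$ by $+1$ and $x'$ by $-1$. Given a rule $\Gamma$, let $R(\xi,\eta)$ be the expected product of the two codes under $\Gamma(P_\xi,P_\eta)$. This coupling gives mass $(1+R)/4$ to each of $(x,y)$ and $(x',y')$, and mass $(1-R)/4$ to each of the two other cells. For the entropic rule, \eqref{eq:gibbs} gives $(1+R)^2/(1-R)^2=e^{D/\eps}$, that is,
\begin{equation}\label{eq:R}
R(\xi,\eta)=\tanh\big(D(\xi,\eta)/(4\eps)\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:signs}]
For the upper bound, realize the laws $P_{\xi_i}$ and use \eqref{eq:R}. A pair of equal points has zero cross-differences, and receives an independent uniform sign.

For the lower bound, let $n\leq N_\pm(2\eps)$ and let $P_1,\dots,P_n$ have finite supports $E_1,\dots,E_n$. For each $\mathbf x,\mathbf x'\in\prod_iE_i$, fix a law for signs with
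\[
\E[S_iS_j]=\tanh\big(D((x_i,x_i'),(x_j,x_j'))/(2\eps)\big),\qquad i\neq j.
\]
After multiplying by an independent uniform sign, this law is invariant under $S\mapsto-S$.

Let $\gamma$ be a joint law with marginals $P_1,\dots,P_n$. Draw $\mathbf X,\mathbf X'$ independently from $\gamma$, and draw $S$ from the corresponding law. Set $Y_i=X_i$ if $S_i=1$, and $Y_i=X_i'$ otherwise. Each $S_i$ is uniform given $(\mathbf X,\mathbf X')$, so $Y_i\sim P_i$. Hence $\gamma\mapsto\law(\mathbf Y)$ is a continuous self-map of a nonempty polytope. By Brouwer's theorem it has a fixed point $\gamma$.

Fix $i\neq j$, and let $\pi$ be the corresponding two-world marginal of $\gamma$. For a function $u$ on $E_i\times E_j$, abbreviate
\[
u_=:=u(x,y)\,u(x',y'),\qquad u_\times:=u(x,y')\,u(x',y).
\]
Let $k=e^{-c/\eps}$. If the two individuals carry $(x,y)$ and $(x',y')$ in worlds $(i,j)$, then $S_i=S_j$ with probability
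\[
\tfrac12\big(1+\tanh(D/(2\eps))\big)=\frac{k_=}{k_=+k_\times}.
\]
If they carry $(x,y')$ and $(x',y)$, then $S_i\neq S_j$ with this same probability. Summing over the four values of $(S_i,S_j)$, the fixed-point equation gives
\[
\pi(x,y)=\sum_{x',y'}\frac{k_=}{k_=+k_\times}\,(\pi_=+\pi_\times).
\]
Since $\sum_{x',y'}\pi_\times=P_i(x)P_j(y)>0$, the function $\pi$ is positive. Put $r=\pi/k$ and $\omega=k_=k_\times/(k_=+k_\times)$. Subtracting the identity $\pi(x,y)=\sum_{x',y'}\pi_=$, we get
\[
\sum_{x',y'}\omega\,(r_\times-r_=)=0\qquad\text{for all }(x,y).
\]
Multiply by $\log r(x,y)$ and sum over $(x,y)$. Each of the exchanges $x\leftrightarrow x'$ and $y\leftrightarrow y'$ preserves $\omega$ and swaps $r_=$ with $r_\times$. Symmetrizing therefore yields
\[
\sum_{x,y,x',y'}\omega\,(r_\times-r_=)(\log r_\times-\log r_=)=0.
\]
All terms are nonnegative, so $r_==r_\times$ everywhere. Thus $r$ is a function of $x$ times a function of $y$, and $\pi=\EOT(P_i,P_j)$.
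\end{proof}

The upper bounds rest on two lemmas, which we use again in Appendix~\ref{app:rules}.

\begin{lemma}[Replication]\label{lem:rep}
Let $\xi_1,\dots,\xi_l$ be pairs of distinct points. If the family made of $m$ copies of each $P_{\xi_i}$ is realizable for a rule $\Gamma$, then
\[
\sum_{i,j}\lambda_i\lambda_jR(\xi_i,\xi_j)\geq-2\|\lambda\|^2/m\qquad\text{for all }\lambda\in\R^l.
\]
\end{lemma}

\begin{proof}
Let $\bar S_i$ be the average code over the copies of $P_{\xi_i}$. Then $\E[\bar S_i\bar S_j]=R(\xi_i,\xi_j)$ for $i\neq j$, and $\E[\bar S_i^2]\leq R(\xi_i,\xi_i)+2/m$. Expand $\E[(\sum_i\lambda_i\bar S_i)^2]\geq0$.
\end{proof}

\begin{lemma}[Triangles]\label{lem:triangle}
Let $G$ be a real symmetric $3\times3$ matrix with zero row sums and positive diagonal. For each $s>0$ there is $\lambda\in\R^3$, with $\|\lambda\|^2\leq6$, such that
\[
q(s):=\sum_{i,j}\lambda_i\lambda_j\tanh(sG_{ij})<0.
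\]
Moreover, $q$ is continuous and $q(s)/s^3$ has a negative limit as $s\to0$.
\end{lemma}

\begin{proof}
For $\{i,j,k\}=\{1,2,3\}$, write $G_{jk}=-w_i$, so that $G_{ii}=w_j+w_k>0$. Relabel so that $w_3$ is the smallest. Then $w_1,w_2>\max(0,-w_3)$. Put $t_i=\tanh(sw_i)$ and $r_i=\tanh(sG_{ii})>0$. The addition formula reads $r_i(1+t_jt_k)=t_j+t_k$. With $\lambda=(1,1,1+t_1t_2)$, it gives
\begin{align*}
q(s)&=r_1+r_2-2t_3-(1+t_1t_2)(t_1+t_2)\\
&=-t_2\,(t_1t_2+t_3r_1)-t_1\,(t_1t_2+t_3r_2).
\end{align*}
Both brackets are positive if $w_3\geq0$. If $w_3<0$, they are still positive, because $|t_3|<\min(t_1,t_2)$, $r_1<t_2$ and $r_2<t_1$. The limit of $q(s)/s^3$ is the same expression with $w_i$ and $G_{ii}$ in place of $t_i$ and $r_i$. It is negative for the same reasons.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
After rescaling $c$ and $\eps$, we may assume $|D|\leq1$.

\emph{Small correlations.} Any symmetric array with $|r_{ij}|\leq1/n$ is the array of pairwise correlations of $n\geq2$ signs. Indeed, draw a uniform matching of maximal size on $\{1,\dots,n\}$. It contains each given pair with the same probability $p\geq1/n$. Give a matched pair $\{i,j\}$ uniform signs with correlation $r_{ij}/p$, independently across pairs, and give the unmatched index, if any, an independent uniform sign.

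\emph{Item $(i)$.} Since $|\tanh(D/(2\eps))|\leq1/(2\eps)$, the previous paragraph and Theorem~\ref{thm:signs} give $N(\eps)\geq\lfloor2\eps\rfloor$. Conversely, there are pairs $\xi_1,\dots,\xi_l$ and a vector $\lambda$ with $\sum\lambda_i\lambda_jD(\xi_i,\xi_j)<0$. Pairs of equal points contribute nothing and can be discarded. By \eqref{eq:R}, $\eps\sum\lambda_i\lambda_jR(\xi_i,\xi_j)$ has a negative limit. The inequality of Lemma~\ref{lem:rep} thus fails for some $m=O(\eps)$, and $N(\eps)<lm$.

\emph{Item $(ii)$.} The cross-difference is additive: $D((x,x'),\eta)+D((x',x''),\eta)=D((x,x''),\eta)$. Since it is positive semi-definite, there is a map $\varphi$ from $E$ to a Hilbert space such that
\[
D((x,x'),(y,y'))=\langle\varphi(x)-\varphi(x'),\varphi(y)-\varphi(y')\rangle.
\]
For the lower bound, let $3\leq n\leq\frac23\eps^3$, so that $\eps>\pi/2$. Given $\xi_1,\dots,\xi_n$, put $t_{ij}=D(\xi_i,\xi_j)/(2\eps)$. The matrix $(\pi t_{ij})$ is positive semi-definite with diagonal at most one. Raising its diagonal to one gives the covariance of a centered Gaussian vector, whose signs have correlations $\frac2\pi\arcsin(\pi t_{ij})$. Set
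\[
r_{ij}:=2\tanh t_{ij}-\tfrac2\pi\arcsin(\pi t_{ij}).
\]
We have $|\tanh t-t|\leq|t|^3/3$, and $|\arcsin u-u|\leq(\frac\pi2-1)|u|^3$ on $[-1,1]$. Therefore
\[
|r_{ij}|\leq12\,|t_{ij}|^3\leq\frac{3}{2\eps^3}\leq\frac1n.
\]
An equal mixture of the Gaussian signs and of signs with correlations $r_{ij}$ has correlations $\tanh t_{ij}$. By Theorem~\ref{thm:signs}, and since two worlds are always realizable, $N(\eps)\geq\lfloor\frac23\eps^3\rfloor$.

For the upper bound, note that $D$ determines $c$ up to a term $h(x)+h(y)$. If $\varphi$ took at most two values, $c$ would be one-bit. So pick $x_1,x_2,x_3$ with distinct images, and set
\begin{equation}\label{eq:sides}
\xi_1=(x_2,x_3),\qquad\xi_2=(x_3,x_1),\qquad\xi_3=(x_1,x_2).
\end{equation}
Lemma~\ref{lem:triangle} applies to $G_{ij}=D(\xi_i,\xi_j)$ with $s=1/(4\eps)$. The inequality of Lemma~\ref{lem:rep} fails as soon as $m>12/|q(s)|$. Hence
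\begin{equation}\label{eq:upper}
N(\eps)\leq3+36/|q(1/(4\eps))|=O(\eps^3).
\end{equation}

\emph{Item $(iii)$.} For $\xi_i=(x_i,x_i')$, put $\delta_i=b(x_i)-b(x_i')\in\{-1,0,1\}$. Then $\tanh(D(\xi_i,\xi_j)/(2\eps))=p\,\delta_i\delta_j$, where $p=\tanh(\kappa/(2\eps))\in[0,1)$. With probability $p$, set $S_i=\delta_i$ for all $i$ such that $\delta_i\neq0$. Draw all the signs not set in this way independently and uniformly. This gives the required correlations for every $n$, and Theorem~\ref{thm:signs} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cubic}]
Here $|D|\leq1$, so the lower bound was just proved. For the upper bound, apply \eqref{eq:upper} to the endpoints and the midpoint of a diameter. The function $q$ does not depend on $d$, and $|q(s)|/s^3$ is bounded away from zero on $(0,1/4]$.

Now let $s=1/(4\eps)\geq2$. On a diameter with unit direction $e$, choose three pairs with differences $e$, $e/s$ and $e/s$. If their laws were realizable, \eqref{eq:R} would give
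\[
\E[S_1S_2+S_1S_3-S_2S_3]=2\tanh1-\tanh(1/s)>1.52-0.5>1.
\]
But $S_1S_2+S_1S_3-S_2S_3\leq1$ for all signs.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:odds}]
Apply Theorem~\ref{thm:tri}$(iii)$ with $E=\{0,1\}$, $c(x,y)=-xy\log\theta$ and $\eps=1$.
\end{proof}

\section{Proofs of Section 5}\label{app:rules}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
We first show $(ii)\Rightarrow(i)$. One-bit entropic rules are stable under selection by \eqref{eq:gibbs}, and realizable by Theorem~\ref{thm:tri}. A monotone rule is realized by drawing all classes from one uniform variable, and then drawing the points independently within classes. Its couplings are exactly those whose support contains no $(x,y')$ and $(x',y)$ with $x\prec x'$ and $y\prec y'$, and whose rows, and columns, are proportional within each class. Both properties survive reweighting by $f(x)g(y)$.

Now assume $(i)$. Call a coupling \emph{selected} if $\Gamma$ assigns it to its own marginals. We keep the notation $R$, $\pi_=$ and $\pi_\times$ from the previous appendix.

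\emph{Step 1: odds ratios do not depend on the marginals.} We claim that, for every selected $\pi$ and all pairs $\xi=(x,x')$, $\eta=(y,y')$ of distinct points,
\begin{equation}\label{eq:odds}
(1-R(\xi,\eta))^2\,\pi_==(1+R(\xi,\eta))^2\,\pi_\times.
\end{equation}
This is trivial if $\pi_==\pi_\times=0$. If both are positive, restrict $\pi$ to the four cells and rescale its rows and columns to uniform marginals. The ratio $\pi_=/\pi_\times$ is unchanged and the result is $\Gamma(P_\xi,P_\eta)$, which gives \eqref{eq:odds}.

In the remaining case, we may relabel so that $\pi_=>0$ and $\pi(x',y)=0$, and we must show $R=1$. If $\pi(x,y')=0$, rescaling to uniform marginals does so. Otherwise, rescale so that the three charged cells have mass $1/3$. This selected coupling has marginals $(\frac23,\frac13)$ and $(\frac13,\frac23)$. If $R<1$, then $\Gamma(P_\xi,P_\eta)$ is positive or antidiagonal. In both cases it can be rescaled to these same marginals while still charging $(x',y)$. Two different selected couplings would then share their marginals, which is impossible.

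\emph{Step 2: additivity.} Let $x_1,x_2,x_3$ be distinct, and let $\pi$ be the selected coupling between their uniform law and $P_\eta$. Put
\[
\ell_i:=\tfrac14\log\frac{\pi(x_i,y)}{\pi(x_i,y')}\in[-\infty,+\infty].
\]
Two rows of mass $1/3$ cannot fit in one column of mass $1/2$. So at most one $\ell_i$ equals $+\infty$, and at most one equals $-\infty$. Hence no difference $\ell_i-\ell_j$ with $i\neq j$ is indeterminate, and \eqref{eq:odds} gives
\begin{equation}\label{eq:add}
R((x_i,x_j),\eta)=\tanh(\ell_i-\ell_j),\qquad i\neq j.
\end{equation}

\emph{Step 3: a Hilbert space.} Realizability makes $R$ symmetric, and positive semi-definite by Lemma~\ref{lem:rep}. So $R(\xi,\eta)=\langle v_\xi,v_\eta\rangle$ for vectors $v_\xi$ that span a dense subspace of a Hilbert space. They satisfy $\|v_\xi\|\leq1$ and $v_{x'x}=-v_{xx'}$. Call a pair \emph{tied} if $v_\xi=0$, \emph{hard} if $\|v_\xi\|=1$, and \emph{soft} otherwise. Note that $R(\xi,\eta)=1$ exactly when $v_\xi=v_\eta$ is a unit vector. We abbreviate $v_{x_ix_j}$ as $v_{ij}$.

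If $(x_1,x_2)$ is tied, then $\ell_1=\ell_2$ in \eqref{eq:add} for every $\eta$, so $v_{13}=v_{23}$. Being equal or tied is therefore an equivalence relation, and $v_{xx'}$ depends only on the classes of $x$ and $x'$.

\emph{Step 4: three classes exclude softness.} Let $x_1,x_2,x_3$ lie in distinct classes, and suppose that $(x_1,x_2)$ is soft.

Assume first that another side, say $(x_2,x_3)$, is hard. Take $\eta=(x_2,x_3)$ in \eqref{eq:add}. Then $\ell_1-\ell_2$ is finite and $\ell_2-\ell_3=+\infty$. So $\ell_1-\ell_3=+\infty$, which means $v_{13}=v_{23}$. Now take $\eta=(x_1,x_2)$. All differences are finite, and $v_{13}=v_{23}$ forces $\ell_1=\ell_2$. This gives $\|v_{12}\|^2=0$, a contradiction.

So all three sides \eqref{eq:sides} are soft. The matrix $G_{ij}=\operatorname{artanh}R(\xi_i,\xi_j)$ is then finite and symmetric, has a positive diagonal, and has zero row sums by \eqref{eq:add}. Lemma~\ref{lem:triangle} with $s=1$ contradicts the positivity of $R$. We conclude that either no pair is soft, or there are exactly two classes and they form a soft pair.

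\emph{Step 5: the order.} Suppose that no pair is soft. If there is a single class, take the trivial preorder. Otherwise, for $x_1,x_2,x_3$ in distinct classes, take $\eta=(x_1,x_3)$ in \eqref{eq:add}. Then $\ell_1=+\infty$ or $\ell_3=-\infty$, so
\begin{equation}\label{eq:trans}
v_{13}\in\{v_{12},v_{23}\}.
\end{equation}
Each side of a triangle is thus collinear with another side, so all three are collinear. Hence hard pairs that share a class are collinear, and therefore all hard pairs are. They all equal $\pm v$ for one unit vector $v$. Declare $x\prec x'$ when $v_{xx'}=v$. By \eqref{eq:trans}, this is a total order on the classes.

\emph{Step 6: identification of the rule.} Let $\pi$ be selected. Applied to tied pairs, \eqref{eq:odds} shows that the rows of $\pi$, and its columns, are proportional within each class. So $\pi$ is determined by its marginals and by the coupling $\bar\pi$ that it induces on classes, the points being independent given the classes.

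If no pair is soft, \eqref{eq:odds} gives $\pi(x,y')\pi(x',y)=0$ whenever $x\prec x'$ and $y\prec y'$. Then $\bar\pi$ is the quantile coupling, and $\Gamma$ is a monotone rule.

Otherwise, label the two classes by $b\in\{0,1\}$, and let $r\in(0,1)$ be the squared norm of the soft pair. Summing \eqref{eq:odds} over the classes gives
\[
\bar\pi(0,0)\,\bar\pi(1,1)=\theta\,\bar\pi(0,1)\,\bar\pi(1,0),\qquad\theta:=\Big(\frac{1+r}{1-r}\Big)^2>1.
\]
For given marginals this equation has at most one solution, since the difference of its two sides increases strictly with $\bar\pi(1,1)$. The entropic coupling for the cost $-\eps\,b(x)b(y)\log\theta$ satisfies it, and has proportional rows and columns within classes. It therefore equals $\pi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nocost}]
Suppose that every finite family of distinct smooth densities is realizable. By Lemma~\ref{lem:closed}, so is every finite family of laws, and Theorem~\ref{thm:class} applies. For the rules it lists, $R$ takes at most three values. By \eqref{eq:R}, the continuous function $D$ takes finitely many values on the connected set $\R^{4d}$. It vanishes when $x=x'$, hence everywhere. Then $c(x,y)=h(x)+h(y)$ with $h(x)=c(x,0)-c(0,0)/2$, a contradiction.
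\end{proof}

\end{document}
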